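# Sketch size versus feedback in locally private join size estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A join sketch built under local differential privacy (LDP) suffers from privacy noise and from hash collisions. Zhang, Liu and Yin reduce the collisions by announcing frequent items to the clients before a second phase. We determine how much any feedback of this kind can achieve. Fix an equi-join of distinct tables with $n$ rows each over a large domain, and let $\lambda\ge2$ be the least number of tables that share a join attribute. Suppose that the server sees $M$ bits of sketch per table and sends $F$ bits to the clients of each table, with public randomness free. For $\epsilon\le1$ and $\epsilon^2n\ge1$, the optimal worst-case additive error, divided by the product of the table sizes, is
$$\frac{1}{M\,\min\{F+1,M\}^{\lambda-3/2}}+\frac1{\epsilon\sqrt n},$$
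up to constants depending on the query and a factor polylogarithmic in $n$ in the first term. The lower bound holds for any number of phases and rests on a lopsided version of the Gap-Hamming problem. Two phases attain it, also for cyclic queries.

## I. Introduction

Join sizes guide query optimization, similarity computation and dataset search. When the join values are sensitive, each client can randomize its row before the row enters a sketch. Zhang, Liu and Yin [1] proposed two methods of this kind. LDPJoinSketch is a private fast-AGMS sketch. For two tables of $n$ rows and sketches of width $m$, its stated error bound is of order $n^2/\sqrt m$. LDPJoinSketch+ first finds frequent items and then broadcasts them, so that a second phase can treat them separately. No error bound is given for this second method, and general multi-way joins are left open.

We ask how small the error of a given sketch size can be made by such a broadcast. There are two challenges.

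**Challenge I, a lower bound must count the two directions separately.** A list of frequent items may be far shorter than the sketch. Bounds on total communication do not distinguish a short list from a long one.

**Challenge II, in a multi-way join the important tuples need not be frequent.** A rare tuple of one table may take part in many results through the other tables. Following these connections table by table would take many phases.

**Main idea.** For the first challenge, we hide many random signs in one table and let other tables select a few of them. A small sketch leaves the signs uncertain in most directions. Short feedback leaves the selection too spread out to avoid those directions. For the second challenge, we write each table as a known part plus a small residual. A term of the join with more than $\lambda$ residual factors is negligible. For every other term, the known parts already tell the server what to broadcast.

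Write $N=\epsilon^2n$, and measure error as a fraction of the product of the table sizes. Our contributions concern a fixed equi-join without self-joins, in the model of Section III.

- We prove that every protocol with $M=O(n)$ has error $\Omega(M^{-1}\min\{F+1,M\}^{3/2-\lambda})$, even without privacy and with arbitrarily many phases (Theorem 4).
- We construct a two-phase LDP protocol, **ResidualJoinSketch**, and a simple one-phase protocol for very short feedback. For $\epsilon\le1$ they match the lower bound up to logarithmic factors, plus the unavoidable noise $O(N^{-1/2})$ (Theorems 1, 2 and 5).

Table I lists the consequences. Two-table joins, chains and cycles have $\lambda=2$. A join of $r$ tables on one key has $\lambda=r$, and a $k$-clique of binary tables has $\lambda=k-1$.

**Table I.** Rates for $\epsilon\le1$, with factors polylogarithmic in $n$ omitted. The last three rows are tight.

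| Setting | Collision error | Sketch size for total error $O(N^{-1/2})$ |
|---|---|---|
| Bound stated in [1], two tables | $M^{-1/2}$ | $N$ |
| No feedback | $M^{-1}$ | $N^{1/2}$ |
| $F\ge1$ bits of feedback | $M^{-1}\min\{F,M\}^{3/2-\lambda}$ | $\max\{N^{1/2}F^{3/2-\lambda},\,N^{1/(2\lambda-1)}\}$ |
| Unlimited feedback | $M^{1/2-\lambda}$ | $N^{1/(2\lambda-1)}$ |

## II. Related work

**Join size estimation.** AGMS and fast-AGMS sketches [2], [3] estimate two-table joins, and Dobra et al. [4] extend their random signs to several tables. Count-Min [5] already gives normalized error $O(1/m)$ for two tables without privacy. Convolutions of sketches appear in [6], and for multi-way joins in [7]. Skimmed sketches [8] subtract estimated frequent items, and JoinSketch [9] stores them separately. Our one-phase protocol is a direct combination of [4]–[7]. Our two-phase protocol borrows the subtraction from [8] and the broadcast from [1].

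**Communication complexity.** The closest result is due to Gopalan, Meka, Raghavendra, Singhal and Wigderson [10]. They show that two parties need $\tilde\Theta(\alpha^{-2/3})$ bits in total to estimate the collision probability of their distributions within $\alpha$. This is our case of two tables, no privacy and $F\ge M$. They also prove a trade-off between the two parties' message lengths, but it concerns functions of small discrepancy and does not cover equality. To our knowledge, our trade-off for $F<M$ is new even for two tables without privacy, as is the exponent for general queries.

The balanced Gap-Hamming lower bound is due to Chakrabarti and Regev [11]. Our lopsided version combines the geometric approach of Vidick [12] and Sherstov [13] with the asymmetric rectangle counting of Miltersen et al. [14].

**Local differential privacy.** Collision probabilities and other pairwise statistics under LDP are studied in [15]–[17]. Those works bound the error in terms of the number of clients, and do not treat the trade-off between sketch size and feedback. The noise term $N^{-1/2}$ is the known cost of private counting [18], [19].

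## III. Preliminaries

### A. Join queries

A query $Q$ joins distinct tables $T_1,\dots,T_r$. Table $T_i$ has a nonempty set $A_i$ of join attributes, and $V=\bigcup_iA_i$. Every attribute of $V$ lies in at least two tables, and
$$\lambda=\min_{a\in V}|\{i:a\in A_i\}|.$$
Each table has $n$ rows, possibly repeated, and each row belongs to its own client. Values come from a known finite domain. The upper bounds hold for any such domain, and the lower bounds use at most $2n+2$ values.

Let $p_i(t)$ be the fraction of rows of $T_i$ equal to $t$. The join size divided by $n^r$ is
$$J=\sum_x\prod_{i=1}^rp_i(x_{A_i}),$$
where $x$ ranges over assignments to $V$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $Q$.

### B. Sketch protocols under LDP

**Definition 1.** An *$(M,F)$-protocol* has public randomness and runs in phases. In each phase:

1. The server sends a feedback string to the clients of each table.
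2. The clients send discrete randomized reports.
3. Each table's reports and feedback so far are compressed, by any rule, into a sketch that is passed to the server.

The server sees only the sketches and finally outputs $\hat J$. The lengths of all sketches and feedback strings are fixed in advance. For each table, the sketches total at most $M$ bits and the feedback totals at most $F$ bits. The protocol has *error $\alpha$* if $\Pr[|\hat J-J|\le\alpha]\ge0.9$ for all tables.

The protocol is *$\epsilon$-LDP* if, for any public randomness and any feedback, changing a client's row changes the probability of its sequence of reports by a factor of at most $e^\epsilon$.

LDPJoinSketch has this form with $F=0$. So does LDPJoinSketch+, with two phases and $F$ a cap on the length of its frequent item list. As in [1], the sketches of all phases count towards the size. Our hash functions are fully random and independent unless stated otherwise.

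### C. Hadamard mechanism

We use the mechanism of [20] and [1], under the name PriRows. Let $m$ be a power of two, let $H$ be the symmetric $m\times m$ Hadamard matrix with columns $H_l$, and let $c_\epsilon=(e^\epsilon+1)/(e^\epsilon-1)$. For $\epsilon\le1$ we have $c_\epsilon\le3/\epsilon$.

Each client holds $k$ vectors $v^{(1)},\dots,v^{(k)}\in\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_m\}$. It draws $j\in[k]$ and $l\in[m]$ uniformly, and reports $(z,j,l)$, where $z\in\{\pm1\}$ has mean $(Hv^{(j)})_l/c_\epsilon$. The sketch stores the sum of the signs for each $(j,l)$, in $O(km\log 2n)$ bits. The server computes
$$\tilde C^{(j)}=\frac{kc_\epsilon}{n}\sum_{\text{reports }(z,j,l)}zH_l .$$

**Lemma 1.** *PriRows is $\epsilon$-LDP. The mean of $\tilde C^{(j)}$ is the average of the clients' vectors $v^{(j)}$, and its covariance is $\preceq(kc_\epsilon^2/n)I$. For $0<\gamma\le1$, each coordinate deviates from its mean by more than $\gamma$ with probability at most $2\exp(-n\gamma^2/(4kc_\epsilon^2))$.*

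*Proof.* The probabilities of a report under two inputs have ratio at most $(c_\epsilon+1)/(c_\epsilon-1)=e^\epsilon$. Since $\sum_lH_lH_l^T=mI$, a client's contribution to $n\tilde C^{(j)}$ has mean $v^{(j)}$ and second moment matrix $kc_\epsilon^2I$. The contributions are independent, and their coordinates are at most $kc_\epsilon$ in absolute value. Bernstein's inequality gives the tail bound. ∎

### D. Two inequalities

**Lemma 2.** *Let $Y_1,\dots,Y_s$ be independent random vectors with means $\mu_i$ and covariances $\preceq\operatorname{diag}(\Lambda_i)$. Let $G$ be a multilinear form, and let $G_I$ be the coefficient array obtained by substituting $\mu_i$ for each argument $i\notin I$. Then $\mathbb E\,G(Y)=G(\mu)$ and*
$$\operatorname{Var}G(Y)\le\sum_{I\ne\emptyset}\ \sum_{(t_i)_{i\in I}}G_I(t_I)^2\prod_{i\in I}\Lambda_i(t_i).$$

*Proof.* Expand in the centered vectors $Y_i-\mu_i$. The terms for different sets $I$ are orthogonal, and term $I$ has second moment $G_I^T(\bigotimes_{i\in I}\operatorname{Cov}Y_i)G_I$. Kronecker products preserve the order of positive semidefinite matrices. ∎

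The next lemma is a case of the inequality of Finner [21] and Friedgut [22].

**Lemma 3.** *Suppose that every attribute lies in at least $d\ge1$ of the sets $B_j$. If $q_j\ge0$ is a function of tuples on $B_j$ with sum at most $1$, then $\sum_x\prod_jq_j(x_{B_j})^{1/d}\le1$.*

*Proof.* We may assume that each $q_j$ is a distribution. Order the attributes and write $q_j=\prod_{a\in B_j}q_{j,a}$, where $q_{j,a}$ is the conditional probability of $x_a$ given the earlier coordinates in $B_j$. If $a$ lies in $d_a\ge d$ sets, then
$$\prod_{j:a\in B_j}q_{j,a}^{1/d}\le\prod_{j:a\in B_j}q_{j,a}^{1/d_a}\le\frac1{d_a}\sum_{j:a\in B_j}q_{j,a}.$$
The right side is a conditional distribution of $x_a$ given the earlier coordinates. Its product over $a$ therefore sums to $1$. ∎

## IV. XorJoinSketch

This one-phase protocol serves when there is little or no feedback.

### A. Client-side and server-side

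Identify $[m]$ with the bit strings of length $\log_2m$.

**Algorithm 1: XorJoinSketch**

1. For every attribute $a$ and value $v$, publicly draw strings $h_{a,i}(v)$, one for each $i$ with $a\in A_i$, uniformly subject to their XOR being zero.
2. A client of $T_i$ with row $t$ computes $\phi_i(t)=\bigoplus_{a\in A_i}h_{a,i}(t_a)$. It runs PriRows with $k=1$ on $\mathbf e_{\phi_i(t)}$.
3. The server outputs $\hat J=\frac1m\sum_l\prod_i(H\tilde C_i)_l$.

### B. Analysis of estimation error

**Theorem 1.** *Let $m\le n/(rc_\epsilon^2)$ be a power of two. XorJoinSketch is $\epsilon$-LDP, uses $O(m\log2n)$ bits per table and no feedback, and has error $20/m+c_\epsilon\sqrt{40r/n}$.*

*Proof.* Let $J^+$ be the fraction of row combinations $(t_1,\dots,t_r)$ with $\bigoplus_i\phi_i(t_i)=0$. Every joining combination is counted. In any other combination, some value of some attribute $a$ occurs in a nonempty proper subset of the tables containing $a$. The XOR is then uniform. Hence $J^+\ge J$ and $\mathbb E[J^+-J]\le1/m$, so $J^+-J\le20/m$ with probability at least $0.95$.

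Fix the hash functions and put $\sigma^2=c_\epsilon^2/n$. By Fourier inversion, $\mathbb E\hat J=J^+$. The vector $H\tilde C_i$ has mean in $[-1,1]^m$ and covariance $\preceq m\sigma^2I$. Lemma 2 and $rm\sigma^2\le1$ give
$$\operatorname{Var}\hat J\le\frac{(1+m\sigma^2)^r-1}{m}\le2r\sigma^2 .$$
Chebyshev's inequality completes the proof. ∎

## V. ResidualJoinSketch

### A. The framework

The parameters are powers of two $m\ge4$ and $1\le f\le m$. Put $\theta=4/m$ and $D=m^\lambda$. Each attribute is first hashed publicly into $[D]$. In this section $p_i$ refers to the hashed tables, and $J'$ is their normalized join size.

Phase 1 produces estimates $\hat p_i$, with *residuals* $\rho_i=p_i-\hat p_i$. Expanding the product gives
$$J'=\sum_{S\subseteq[r]}J_S,\qquad J_S=\sum_xw_S(x)\prod_{i\in S}\rho_i(x_{A_i}),\qquad w_S(x)=\prod_{j\notin S}\hat p_j(x_{A_j}).$$
The server knows $J_\emptyset$ and every $w_S$. It drops the terms with $|S|>\lambda$ and prepares two kinds of feedback for the others.

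For $i\in S$ and $|S|<\lambda$, define the *influence* of a tuple $t$ of $T_i$ as
$$g_{S,i}(t)=\sum_{x:\,x_{A_i}=t}w_S(x).$$

For $|S|=\lambda$, let $U$ be the set of attributes that occur in no table outside $S$. By the definition of $\lambda$, each of them occurs in every table of $S$. Write $x=(u,y)$, with $u$ on $U$ and $y$ on $V\setminus U$. An empty set of attributes has one assignment. The weight $w_S$ depends only on $y$, and we put $W_S=\sum_yw_S(y)$.

**Algorithm 2: ResidualJoinSketch**

*Phase 1.*

1. Each table runs PriRows with budget $\epsilon/2$, width $m$ and $k=\lceil\log_2(100rD^{|V|})\rceil$ rows. A client with tuple $t$ uses $\mathbf e_{h_j(t)}$ in row $j$, for public hash functions $h_j$ into $[m]$.
2. The server sets $\hat p_i(t)=\max\{0,\ \min_j\tilde C_i^{(j)}[h_j(t)]-3/m\}$.

*Phase 2.*

1. The server sends $T_i$ a set $FI_i$. It is the union, over all $S\ni i$ with $|S|<\lambda$, of the $f$ tuples with the largest $g_{S,i}$.
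2. For each $S$ with $|S|=\lambda$, the server draws $y_1,\dots,y_f$ independently from $w_S/W_S$ and sends them to the tables in $S$. If $W_S=0$, the samples are arbitrary.
3. Each table runs PriRows with budget $\epsilon/2$ on the rows of Section V-B.
4. The server outputs $\hat J=J_\emptyset+\sum_{1\le|S|\le\lambda}X_S$, with $X_S$ as in Section V-C.

For two tables, $FI_1$ consists of the estimated most frequent items of $T_2$, and conversely.

### B. Client-side of phase 2

Table $T_i$ has one *point row*. Each tuple of $FI_i$ has a counter of its own. Any other tuple $t$ is encoded as $\xi(t)\mathbf e_{h(t)}$ in $m$ further counters, using a fresh hash function $h$ and fresh signs $\xi$ for each table. Let $\Phi_i$ be the matrix whose column $t$ is the encoding of $t$.

Table $T_i$ also has one *product row* for each $S\ni i$ with $|S|=\lambda$. The tables in $S$ share a fresh hash function $h$ from the assignments $u$ into $[m]$. For each $u$, they share signs $(\xi_i(u))_{i\in S}$ that are uniform subject to $\prod_{i\in S}\xi_i(u)=1$. Each sample $y_\ell$ is attached to $m/f$ of the buckets in a fixed way, and $y^{[b]}$ denotes the sample of bucket $b$. A client with tuple $t$ computes $u=t_U$ and $b=h(u)$. Its encoding is $\xi_i(u)\mathbf e_b$ if $t=(u,y^{[b]})_{A_i}$, and zero otherwise.

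There are at most $2^r$ rows, and we pad them to width $2^{r+1}m$. By Lemma 1, given all encodings, the noise in each row has mean zero and covariance $\preceq\sigma^2I$, where $\sigma^2=2^rc_{\epsilon/2}^2/n$. It is independent across tables.

### C. Server-side of phase 2

Each row is an estimate of a known linear image of $p_i$. The server subtracts the same image of $\hat p_i$, which leaves a noisy sketch of $\rho_i$.

For $1\le|S|<\lambda$, it multiplies the subtracted point row by $\Phi_i^T$. This gives $\tilde\rho_i=\Phi_i^T(\Phi_i\rho_i+\eta_i)$, where $\eta_i$ is the noise. It sets
$$X_S=\sum_xw_S(x)\prod_{i\in S}\tilde\rho_i(x_{A_i}).$$

For $|S|=\lambda$, abbreviate $\rho_i((u,y)_{A_i})$ to $\rho_i(u,y)$. The subtracted product row $\tilde R_i$ is a noisy copy of
$$R_i[b]=\sum_{u:\,h(u)=b}\xi_i(u)\,\rho_i(u,y^{[b]}).$$
The server sets $X_S=W_S\sum_b\prod_{i\in S}\tilde R_i[b]$.

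### D. Analysis of estimation error

Assume $\epsilon\le1$ and $m\log m\le c_0\sqrt N$, for a sufficiently small $c_0=c_0(Q)$. Then $\sigma=O(N^{-1/2})$ and $\sigma\le\theta$. Write $\alpha_0=m^{-1}f^{3/2-\lambda}$.

**Step 1. The residuals are small.**

**Lemma 4.** *With probability at least $0.98$, we have $0\le\hat p_i\le p_i$ and $\rho_i\le\theta$ for all $i$.*

*Proof.* Without noise, the counter of $t$ in row $j$ is at least $p_i(t)$, and its expected excess is at most $1/m$. So all $k$ excesses are larger than $2/m$ with probability at most $2^{-k}$. A union bound over tables and tuples costs at most $0.01$.

Since $k=O(\log m)$ and $N\ge m^2\log^2m/c_0^2$, Lemma 1 shows that all $rkm$ counters have noise at most $1/m$, except with probability $0.01$. On both events, the minimum in Algorithm 2 lies in $[p_i(t)-1/m,\ p_i(t)+3/m]$. ∎

In Steps 2–4 we fix an outcome of phase 1 with this property. In particular, $\hat p_i$ and $\rho_i$ are nonnegative and each has sum at most $1$.

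**Step 2. Terms with more than $\lambda$ residuals.**

**Lemma 5.** *If $|S|>\lambda$, then $0\le J_S\le\theta^{\lambda-1/2}=O(\alpha_0)$.*

*Proof.* Use $\rho_i\le\theta^{1-1/\lambda}\rho_i^{1/\lambda}$ and $\hat p_j\le\hat p_j^{1/\lambda}$. Lemma 3 with $d=\lambda$ gives $J_S\le\theta^{(\lambda+1)(1-1/\lambda)}=\theta^{\lambda-1/\lambda}$. Finally, $\lambda\ge2$, $\theta\le1$ and $f\le m$. ∎

**Step 3. Terms with fewer than $\lambda$ residuals.**

**Lemma 6.** *If $1\le|S|<\lambda$, then $\mathbb EX_S=J_S$ and $\operatorname{Var}X_S=O(\alpha_0^2+\sigma^2)$.*

*Proof.* The vectors $\tilde\rho_i$ are independent, and $\mathbb E\tilde\rho_i=\rho_i$ because $\mathbb E\Phi_i^T\Phi_i=I$. For any vector $v$, expanding the signs gives
$$\operatorname{Var}\langle\Phi_iv,\Phi_i\rho_i\rangle=\frac1m\sum_{\substack{t\ne t'\\t,t'\notin FI_i}}\big(v_t^2\rho_i(t')^2+v_tv_{t'}\rho_i(t)\rho_i(t')\big)\le\frac{2\|\rho_i\|_2^2}m\sum_{t\notin FI_i}v_t^2.$$
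Here $\|\rho_i\|_2^2\le\theta$. The noise adds at most $\sigma^2\mathbb E\|\Phi_iv\|_2^2=\sigma^2\|v\|_2^2$. Therefore $\operatorname{Cov}\tilde\rho_i\preceq\operatorname{diag}(\Lambda_i)$ for
$$\Lambda_i(t)=\theta^2\,\mathbf 1\{t\notin FI_i\}+\sigma^2\le2\theta^2.$$

Let $s=|S|$ and $d=\lambda-s\ge1$. The tables outside $S$ cover every attribute at least $d$ times. Subadditivity of the $d$-th root and Lemma 3 give
$$\sum_tg_{S,i}(t)^{1/d}\le\sum_xw_S(x)^{1/d}\le1.$$
Outside its $f$ largest entries, $g_{S,i}^{1/d}$ is thus at most $1/f$. It follows that
$$\sum_tg_{S,i}(t)^2\le1,\qquad\sum_{t\notin FI_i}g_{S,i}(t)^2\le f^{1-2d}.\tag{1}$$

Apply Lemma 2 to $X_S$, which gives the claimed mean. Fix a nonempty $I\subseteq S$ and some $i\in I$. The entries of $G_I$ are nonnegative, and those with $t_i=t$ sum to at most $\theta^{s-|I|}g_{S,i}(t)$. Their squares sum to at most the square of this quantity. By (1), the term of $I$ is at most
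$$(2\theta^2)^{|I|-1}\theta^{2(s-|I|)}\sum_t\Lambda_i(t)g_{S,i}(t)^2\le2^s\theta^{2s-2}\big(\theta^2f^{1-2d}+\sigma^2\big).$$
Since $\theta\le\min\{1,4/f\}$, this is $O(\theta^2f^{3-2\lambda}+\sigma^2)$. ∎

**Step 4. Terms with exactly $\lambda$ residuals.**

**Lemma 7.** *If $|S|=\lambda$, then $\mathbb EX_S=J_S$ and $\operatorname{Var}X_S=O(\alpha_0^2)$.*

*Proof.* Lemma 3 with $d=1$ on $V\setminus U$ gives $W_S\le1$. The case $W_S=0$ is trivial. Otherwise put $Y=X_S/W_S$. For fixed $y$ and $i\in S$ we have $\sum_u\rho_i(u,y)\le1$, since $U\subseteq A_i$. Hence
$$Z(y):=\sum_u\prod_{i\in S}\rho_i(u,y)\le\theta^{\lambda-1}.$$

We first bound the moments of a counter, given the samples. We have $R_i[b]/\theta=\sum_u\mathbf 1\{h(u)=b\}\xi_i(u)a_u$, with $a_u\in[0,1]$ and $\sum_ua_u\le m$. The summands are independent and symmetric, and $\cosh a-1\le a$ on $[0,1]$. So
$$\mathbb E\cosh(R_i[b]/\theta)=\prod_u\Big(1+\frac{\cosh a_u-1}m\Big)\le e .$$
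Thus $\mathbb ER_i[b]^{2q}\le e\,(2q)!\,\theta^{2q}$ for every integer $q\ge1$. By Hölder's inequality,
$$\mathbb E\prod_{i\in I}R_i[b]^2=O(\theta^{2|I|})\qquad(I\subseteq S).\tag{2}$$

We now average over the four sources of randomness in turn, and bound the expected conditional variance of each.

*Noise.* Averaging turns $Y$ into $\sum_b\prod_{i\in S}R_i[b]$. By Lemma 2, (2) and $\sigma\le\theta$, the variance contributed is at most
$$\sum_{\emptyset\ne I\subseteq S}\sigma^{2|I|}\sum_b\mathbb E\prod_{i\in S\setminus I}R_i[b]^2=O(m\theta^{2\lambda}).$$

*Signs.* Any proper subset of the signs at one $u$ is independent and uniform. So $\mathbb E\prod_i\xi_i(u_i)$ is $1$ when all $u_i$ are equal, and $0$ otherwise. Averaging gives $\sum_u\prod_i\rho_i(u,y^{[h(u)]})$. Given $h$ and the samples, the buckets are independent, so (2) bounds the variance contributed by $O(m\theta^{2\lambda})$.

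*Hash function.* Averaging gives $\frac1f\sum_\ell Z(y_\ell)$. The summands for different $u$ are independent and lie in $[0,\theta^\lambda]$. The variance is therefore at most $\theta^\lambda$ times the mean, which is at most $\theta^{2\lambda-1}$ in all.

*Samples.* Averaging gives $J_S/W_S$, with variance at most $\theta^{2\lambda-2}/f$.

Since $f\le m$, the total is $O(m^{2-2\lambda}/f)$. Since also $\lambda\ge2$, this is $O(m^{-2}f^{3-2\lambda})$. ∎

**Step 5. Error bound of ResidualJoinSketch.**

**Theorem 2.** *Let $0<\epsilon\le1$. Let $m\ge4$ and $1\le f\le m$ be powers of two with $m\log m\le c_0\sqrt N$. ResidualJoinSketch is $\epsilon$-LDP, uses $O(m\log m)$ counters of $O(\log2n)$ bits and $O(f\log m)$ bits of feedback per table, and has error*
$$O\big(m^{-1}f^{3/2-\lambda}+N^{-1/2}\big).$$

*Proof.* Each client sends two $(\epsilon/2)$-LDP reports, whatever the feedback is. The feedback consists of $O(f)$ tuples over $[D]$. The sizes of the sketches were given above.

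The initial hashing preserves every joining combination and makes any other combination join with probability at most $1/D$. So $0\le J'-J\le100m^{-\lambda}=O(\alpha_0)$ with probability at least $0.99$. On the event of Lemma 4, Lemmas 5–7 and the triangle inequality bound the root mean square of $\hat J-J'$ by $O(\alpha_0+\sigma)$. Markov's inequality, with failure probability $0.07$, finishes the proof. ∎

## VI. Lower bounds

### A. A lopsided Gap-Hamming problem

Let $s$ divide $K$, and split $[K]$ into $s$ equal blocks. Alice holds $x\in\{\pm1\}^K$. Bob holds $y\in\{0,\pm1\}^K$ with exactly one nonzero entry in each block. They have public randomness, and the order in which they send bits is fixed in advance.

We use the Hanson–Wright inequality [23]. There is an absolute $c>0$ such that, for a vector $z$ of independent uniform signs, any matrix $G$ and any $t>0$,
$$\Pr[|z^TGz-\operatorname{tr}G|\ge t]\le2\exp\big(-c\min\{t^2/\|G\|_F^2,\ t/\|G\|\}\big).$$

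**Lemma 8.** *There is an absolute $c_1>0$ with the following properties.*

*(i) If $K\ge16$ and $X\subseteq\{\pm1\}^K$ has density greater than $4e^{-c_1K}$, then the covariance matrix of a uniform point of $X$ has at most $K/8$ eigenvalues below $1/4$.*

*(ii) If $P$ is an orthogonal projection of rank at most $K/8$ and $y$ is a uniform input of Bob, then $\Pr[\|Py\|_2^2>s/2]\le3e^{-c_1s}$.*

*Proof.* (i) Suppose that there are more such eigenvalues. In the span of their eigenvectors, the vectors orthogonal to the mean of $X$ form a subspace of dimension $d\ge K/16$. Let $P_1$ project onto it. The average of $\|P_1x\|_2^2$ over $X$ is at most $d/4$, so at least half of $X$ satisfies $\|P_1x\|_2^2\le d/2$. By Hanson–Wright, these points have density at most $2e^{-cd/4}$ in the cube. So $X$ has density at most $4e^{-cK/64}$, a contradiction if $c_1\le c/64$.

(ii) Write $y=\sum_jz_j\mathbf e_{i_j}$, with uniform signs $z_j$ and with $i_j$ uniform in block $j$. Then $\|Py\|_2^2=z^TGz$, where $G$ is the principal submatrix of $P$ on $i_1,\dots,i_s$. Its trace is a sum of $s$ independent variables in $[0,1]$, with mean $(s/K)\operatorname{tr}P\le s/8$. By Hoeffding's inequality, $\operatorname{tr}G\le s/4$ except with probability $e^{-s/32}$. Also $\|G\|\le1$ and $\|G\|_F^2\le s$. So $z^TGz\le\operatorname{tr}G+s/4$ except with probability $2e^{-cs/16}$. ∎

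**Theorem 3.** *There is an absolute $\delta>0$ such that the following holds. Suppose that Alice sends $a$ bits, Bob sends $b$ bits, and on every input Bob outputs $\langle x,y\rangle$ within $\sqrt s/10$ with probability at least $0.9$. Then $a+1\ge\delta K$ or $b+1\ge\delta s$.*

*Proof.* Suppose that $a+1<\delta K$ and $b+1<\delta s$. Take the median of $q$ repetitions, where the absolute constant $q$ makes the failure probability at most $10^{-7}$. Clip the result to $[-100\sqrt s,100\sqrt s]$ and call it $\hat v$.

Let $x$ and $y$ be uniform and independent. Put $v=\langle x,y\rangle$, and let $\bar v$ be $v$ clipped to the same interval. Since $v$ is a sum of $s$ independent signs, $\mathbb Ev^4\le3s^2$. Thus
$$\mathbb E(v-\bar v)^2\le\frac{\mathbb Ev^4}{10^4s}\le0.0003s,\qquad\mathbb E(\hat v-\bar v)^2\le0.01s+10^{-7}\cdot4\cdot10^4s=0.014s.$$
The triangle inequality gives $\mathbb E(\hat v-v)^2<s/32$. Fix all coins so that this still holds.

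Each transcript now corresponds to a rectangle $X\times Y$ of inputs. For fixed $y$, at most $2^{qa}$ transcripts occur, and their sets $X$ partition the cube. So the set $X$ that is reached has density below $2^{-qa-2}$ with probability at most $1/4$. Likewise, $Y$ has density below $2^{-qb-2}$ with probability at most $1/4$. With probability at least $1/2$, neither happens.

Fix such a rectangle. Let $\Sigma$ be the covariance matrix of a uniform point of $X$, and let $P$ project onto the span of its eigenvectors with eigenvalue below $1/4$. If $\delta$ is small enough, then $K\ge16$, $2^{-qa-2}>4e^{-c_1K}$ and $2^{-qb-3}\ge3e^{-c_1s}$. By Lemma 8, $P$ has rank at most $K/8$, and at least half of the vectors $y\in Y$ satisfy $\|Py\|_2^2\le s/2$.

Given the transcript and such a $y$, the output is fixed and $x$ is uniform on $X$. The conditional mean squared error is therefore at least
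$$y^T\Sigma y\ge\tfrac14\big(s-\|Py\|_2^2\big)\ge s/8.$$
Hence $\mathbb E(\hat v-v)^2\ge\frac12\cdot\frac12\cdot\frac s8=\frac s{32}$, a contradiction. ∎

### B. The hash-collision error

Define
$$\kappa(M,F)=M^{-1}\min\{F+1,M\}^{3/2-\lambda}.$$

**Theorem 4.** *There is $c_2=c_2(Q)>0$ such that, for $1\le M\le c_2n$ and a domain of at least $2n+2$ values, every $(M,F)$-protocol has error $\Omega(\kappa(M,F))$. No privacy is assumed.*

*Proof.* Let $F'=\min\{F,(\lambda-1)M\}$. Let $s$ be the least power of two with $\delta s>F'+1$. Let $K\ge s$ be the least power of two with $\delta K>M+1$. Then $s=\Theta(\min\{F+1,M\})$ and $K=\Theta(M)$. We choose $c_2$ so that $K\le n$.

Number the tables so that some attribute $a^*$ occurs exactly in $T_1,\dots,T_\lambda$. Give every other attribute one fixed value in all rows. Encode $(x,y)$ in $a^*$ as follows.

- $T_1$ has $\lfloor n/K\rfloor$ rows with value $(i,x_i)$ for each $i\in[K]$. Its other rows have value $\bot$.
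- Each of $T_2,\dots,T_\lambda$ has $\lfloor n/s\rfloor$ rows with value $(i,y_i)$ for each $i$ with $y_i\ne0$. Its other rows have value $\bot'\ne\bot$.

Exactly $(s+\langle x,y\rangle)/2$ values occur in all these tables. So
$$J=\beta\,\frac{s+\langle x,y\rangle}2,\qquad\beta=\frac{\lfloor n/K\rfloor}n\Big(\frac{\lfloor n/s\rfloor}n\Big)^{\lambda-1}\ge\frac{1}{2^\lambda Ks^{\lambda-1}}.$$

The players can simulate the protocol in two ways. In the first, Alice runs $T_1$, and Bob runs the other tables and the server. Alice sends at most $M$ bits and Bob at most $F$ bits. In the second, they exchange the sketches of $T_1,\dots,T_\lambda$, and both run the server and the remaining tables on public coins. Alice sends at most $M$ bits and Bob at most $(\lambda-1)M$ bits.

In the cheaper simulation Bob sends at most $F'$ bits. If the error were at most $\beta\sqrt s/20$, the output $2\hat J/\beta-s$ would contradict Theorem 3. Finally, $\beta\sqrt s=\Omega(K^{-1}s^{3/2-\lambda})=\Omega(\kappa(M,F))$. ∎

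The proof gives Alice all of $T_1$. So it also covers protocols in which each table interacts freely with its own clients, for instance to separate its own frequent items. Only information about the *other* tables can bring the worst-case error below order $1/M$.

### C. The noise error

The following bound is known in essence [18], [19]. We include a proof for our model.

**Lemma 9.** *For $0<\epsilon\le1$ and $N\ge1$, every $\epsilon$-LDP protocol on a domain of at least two values has error $\Omega(N^{-1/2})$.*

*Proof.* Let all rows of $T_2,\dots,T_r$ be all-zero. Client $\nu$ of $T_1$ holds the all-zero row if its bit $x_\nu$ is $1$, and the all-one row otherwise. Then $J$ is the mean of the bits. Given the public coins, a complete transcript $\tau$ has probability $\pi_0(\tau)\prod_\nu\pi_\nu(\tau,x_\nu)$, where $\pi_\nu(\tau,0)$ and $\pi_\nu(\tau,1)$ are within a factor $e^\epsilon$ of each other.

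First take uniform bits. Given $\tau$ they remain independent, and each takes both values with probability at least $1/4$. For a small absolute $c_3$, every interval of length $2c_3\sqrt n$ contains their sum with probability below $0.9$. This follows from the Berry–Esseen theorem for large $n$. For bounded $n$ it holds because no value of the sum has probability above $3/4$. The error is thus at least $c_3/\sqrt n$, which settles the case $\epsilon>1/26$.

For $\epsilon\le1/26$, take independent bits with means $\mu_\nu$, and let $\psi_\nu=\partial_{\mu_\nu}\log\Pr[\tau]$. The product form gives $|\psi_\nu|\le e^\epsilon-1\le2\epsilon$. For $\nu\ne\nu'$ it also gives $\mathbb E\psi_\nu\psi_{\nu'}=\partial_{\mu_\nu}\partial_{\mu_{\nu'}}\sum_\tau\Pr[\tau]=0$. When all means equal $\mu$, we get
$$\sum_\tau|\partial_\mu\Pr[\tau]|=\mathbb E\Big|\sum_\nu\psi_\nu\Big|\le2\sqrt N.$$
Put $\gamma=1/(8\sqrt N)$. The transcripts for $\mu=\frac12\pm\gamma$ have total variation distance at most $1/4$. By Chebyshev's inequality, $|J-\mu|\le\gamma/2$ except with probability $64\epsilon^2\le0.1$. Error below $\gamma/2$ would identify $\mu$ with probability at least $0.8$ in both cases, which is impossible. ∎

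In particular, the bound of [1, Theorem 5] needs a restriction on $m$. It tends to zero as $m$ grows with $n$, $k$ and $\epsilon$ fixed, and Lemma 9 rules this out.

## VII. The optimal error

**Theorem 5.** *Fix $Q$. Let $0<\epsilon\le1$, $N=\epsilon^2n\ge1$, $M\ge1$ and $F\ge0$, and let the domain have at least $2n+2$ values. Every $\epsilon$-LDP $(M,F)$-protocol has error*
$$\Omega\big(\kappa(M,F)+N^{-1/2}\big).$$
*Some $\epsilon$-LDP $(M,F)$-protocol with at most two phases has error*
$$O\big(\kappa(M,F)\log^{3\lambda}(2n)+N^{-1/2}\big).$$

*Proof.* For $M\le c_2n$, the lower bound follows from Theorem 4 and Lemma 9. For larger $M$ we have $\kappa=O(1/n)$, and Lemma 9 suffices.

For the upper bound, put $L=\log_2(2n)$. We may assume that $N$, and hence $n$, exceeds a large constant, since otherwise the output $0$ suffices. Choose $C_1$ so that Theorem 1 uses at most $C_1mL$ bits of sketch, and Theorem 2 uses at most $C_1mL^2$ bits of sketch and $C_1fL$ bits of feedback.

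*Case 1: $\min\{F+1,M\}\le L^3$.* Apply Theorem 1 with the largest power of two $m\le\min\{M/(C_1L),N/(9r)\}$, or output $0$ if there is none. The error is $O(L/M+N^{-1/2})$, and $L/M\le\kappa L^{3\lambda}$.

*Case 2: $\min\{F+1,M\}>L^3$.* Let $m$ be the largest power of two with $m\le M/(C_1L^2)$ and $m\log m\le c_0\sqrt N$. Let $f$ be the largest power of two with $f\le\min\{m,F/(C_1L)\}$. Both exist and $m\ge4$, so Theorem 2 applies.

If $2m>M/(C_1L^2)$, then $m=\Omega(M/L^2)$ and $f=\Omega(\min\{F+1,M\}/L^2)$. Hence $m^{-1}f^{3/2-\lambda}=O(\kappa L^{2\lambda-1})$. Otherwise $m=\Omega(\sqrt N/\log N)$ and $f=\Omega(\min\{m,L^2\})=\Omega(\log^2N)$. Hence $m^{-1}f^{3/2-\lambda}\le m^{-1}f^{-1/2}=O(N^{-1/2})$. ∎

## VIII. Conclusion

For a fixed equi-join and $\epsilon\le1$, we have determined the worst-case value of feedback in private join sketches, up to logarithmic factors. Feedback of $F\le M$ bits divides the collision error by about $F^{\lambda-3/2}$. Longer feedback and further phases give no polynomial gain, and the query enters the exponent only through $\lambda$. For two tables, the optimal collision error thus falls from $M^{-1}$ to $M^{-3/2}$ as the broadcast grows.

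We have not optimized the constants or the server's running time, both of which grow quickly with the query. The exact logarithmic factors, and the noise term for large $\epsilon$, are not settled here.
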